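\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}
\newcommand{\fin}{$\blacksquare$\par\vspace{12pt}}

\title{Characterization of Quasi-Concave Functions with a Concave-Convex Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A saddle representation of a function $f$ on a convex set is a skew-symmetric function $r(x,y)$ that is concave in $x$ and has the sign of $f(x)-f(y)$. We give an ordinal necessary and sufficient condition for its existence when $f$ is semi-strictly quasi-concave, is continuous on segments, and has no maximum or minimum. We deduce that every quasi-concave function on an open convex subset of a Banach space whose derivative is locally Lipschitz and never zero has such a representation on each compact convex subset, even if no increasing transform of it is concave. If, in addition, the space is $\mathbb{R}^n$ and $f$ is $C^\infty$, then $r$ can be taken to be $C^\infty$. Finally, on $\mathbb{R}^n$, let $Df=\lambda g$, where $\lambda$ is positive and continuous, $g$ is $C^1$ and never zero, and $Dg$ is negative definite on the kernel of $g$. Then Zygmund's condition on $\lambda$ yields a representation on compact convex subsets, and no weaker modulus of smoothness does. Our counterexample disproves a conjecture of Hosoya, even up to increasing transforms.
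\end{abstract}

\section{Introduction}
Convex preferences are described by quasi-concave functions, but adding utilities or taking expectations requires concavity. De Finetti (1949) and Fenchel (1953) therefore asked when a quasi-concave function $f$ is {\bf concavifiable}, that is, when $\varphi\circ f$ is concave for some strictly increasing $\varphi$. Kannai (1977) gave general criteria. The answer is positive on compact convex sets if $f$ is $C^2$, has no critical point, and has level sets of nonzero Gaussian curvature; see Mas-Colell (1985). Without curvature, smoothness does not help. The function $x_2/x_1$ is not concavifiable on any open convex subset of the positive quadrant, and Krylov (2017) gives further smooth examples.

Differentiability raises a second difficulty. Debreu (1976) observed that a $C^1$ field $g$ of supporting prices may admit only $C^1$ solutions $f$ of $Df=\lambda g$. Hosoya (2022) extended Otani's (1983) test for quasi-concavity to these functions. He conjectured that $f$ is concave exactly when $Dg$ is negative semi-definite, and strictly concave if $Dg$ is negative definite. Because a smooth increasing transform with positive derivative changes $\lambda$ but not $g$, the substance of this conjecture concerns concavifiability. We will see that it fails even in that form.

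This paper shows that either difficulty can be overcome by using a function of two variables. If $u=\varphi\circ f$ is concave, then $r(x,y)=u(x)-u(y)$ is skew-symmetric, is concave in $x$, and has the sign of $f(x)-f(y)$. We keep these three properties, drop the additive form, and call $r$ a saddle representation. For instance, $x_2y_1-x_1y_2$ represents $x_2/x_1$. Such functions can still be added across persons and averaged over lotteries.

Skew-symmetric representations were used by Shafer (1974) and Fishburn (1982) to describe nontransitive preferences. John (2001) characterized the finite sets of demand data that some concave-convex representation rationalizes, and Krauss (1985) represented monotone operators by skew-symmetric concave-convex functions. In the last two results, the sign of $r$ is not prescribed. Our problem is to reproduce a given order at every pair of points, and we know of no earlier solution to it.

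We obtain five results. First, for semi-strictly quasi-concave functions that are continuous on segments and have no maximum or minimum, a saddle representation exists if and only if certain products of mixing odds are bounded (Theorem 1). Second, a function with a locally Lipschitz, nonvanishing derivative on an open convex subset of a Banach space is quasi-concave if and only if it has a saddle representation around every compact convex subset (Theorem 2). No curvature is needed. Third, if such a quasi-concave function is $C^\infty$ and the space is $\mathbb{R}^n$, then the representation can be made $C^\infty$ (Theorem 3). Fourth, for Hosoya's functions on $\mathbb{R}^n$ with no critical point and with strictly curved level sets, the Lipschitz condition can be relaxed to Zygmund's condition on $\lambda$ (Theorem 4). Fifth, this threshold is sharp, even when $Dg$ is negative definite (Theorem 5).

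Subsection 2.1 fixes the terminology, and Subsection 2.2 states and proves the theorems. Section 3 interprets them, tests their assumptions on examples, and records the origins of the methods.

\section{Main Results}

\subsection{Preliminaries}
Let $U$ be a nonempty convex subset of a real linear space, and let $f:U\to\mathbb{R}$. We write $x\prec y$ if $f(x)<f(y)$ and $x\sim y$ if $f(x)=f(y)$. The function $f$ is {\bf quasi-concave} if all the sets $\{f\ge t\}$ are convex. It is {\bf semi-strictly quasi-concave} if, in addition, $x\prec y$ implies $x\prec(1-t)x+ty$ for $0<t<1$.

We call $r:U\times U\to\mathbb{R}$ a {\bf comparison function} for $f$ if
\[r(x,y)=-r(y,x),\qquad r(x,y)\ge0\Leftrightarrow f(x)\ge f(y).\]
It is a {\bf saddle representation} of $f$ on $U$ if, moreover, $r(\cdot,y)$ is concave for every $y$. In that case $r(x,\cdot)$ is convex and $f$ is semi-strictly quasi-concave.

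We say that $f$ is {\bf admissible} if it is semi-strictly quasi-concave, is continuous on every segment, and attains neither a maximum nor a minimum on $U$. Let $f$ be admissible and $x\prec y\prec z$. Exactly one $\theta\in\,]0,1[$ satisfies $(1-\theta)x+\theta z\sim y$, and we define the {\bf odds} by
\[\Theta(x,y,z)=\frac{\theta}{1-\theta}.\]
A {\bf chain} is a finite sequence $x^0\prec x^1\prec\dots\prec x^{N+1}$ with $N\ge1$. Its {\bf weight} is
\[\prod_{i=1}^N\Theta(x^{i-1},x^i,x^{i+1}).\]
These notions depend only on the order defined by $f$.

Now let $U$ be an open convex subset of a Banach space. A $C^1$ function $f$ is {\bf non-degenerate} if its Fr\'echet derivative $Df$ never vanishes. If it is also quasi-concave, then
\begin{equation}\label{P}
\begin{split}
f(x)\ge f(a)&\Rightarrow Df(a)(x-a)\ge0,\\
f(x)>f(a)&\Rightarrow Df(a)(x-a)>0.
\end{split}
\end{equation}
The first line follows by differentiating along the segment, and the second by applying the first to all points near $x$. By (\ref{P}), such an $f$ is admissible on every nonempty open convex subset of $U$.

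For a nonempty compact convex set $C$, let $C_\varepsilon$ be the open convex set of points at distance less than $\varepsilon$ from $C$. A concave function whose absolute value is at most $B$ on $C_\varepsilon$ is Lipschitz on $C_{\varepsilon'}$, for $\varepsilon'<\varepsilon$, with constant $2B/(\varepsilon-\varepsilon')$. Hence, a bounded saddle representation on $C_\varepsilon$ is Lipschitz on $C_{\varepsilon'}\times C_{\varepsilon'}$.

Finally, let $U\subset\mathbb{R}^n$, with the Euclidean norm. Following Hosoya (2022), we call a $C^1$ function $f$ a $C^1_*$ function if
\begin{equation}\label{VEC}
Df(x)=\lambda(x)g(x)
\end{equation}
for some $C^1$ field $g$ and some positive continuous $\lambda$. The {\bf curvature condition} requires that $\langle v,Dg(x)v\rangle<0$ whenever $v\neq0$ and $\langle v,g(x)\rangle=0$. By Theorem 2 of Hosoya (2022), it implies that $f$ is quasi-concave. The pair $(e^{Kf}\lambda,e^{-Kf}g)$ also satisfies (\ref{VEC}), and
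\begin{equation}\label{NORM}
\langle v,D(e^{-Kf}g)v\rangle=e^{-Kf}\big(\langle v,Dg\,v\rangle-K\lambda\langle v,g\rangle^2\big).
\end{equation}
Under the curvature condition, compactness shows that, for large $K$, this is negative for all unit vectors $v$ and all $x$ in a given compact set (compare Debreu, 1952).

A continuous function $\lambda$ satisfies {\bf Zygmund's condition} if, for each compact convex $C\subset U$, there is an $L$ such that
\[|\lambda(x+h)+\lambda(x-h)-2\lambda(x)|\le L\|h\|\quad\mbox{whenever }x\pm h\in C.\]
Locally Lipschitz functions satisfy it, and so do some nowhere differentiable functions (Zygmund, 1945).

\subsection{Results}
We begin with the general criterion.

\head{Theorem 1} Let $f$ be an admissible function on a convex subset $U$ of a real linear space. The following statements are equivalent.
\begin{enumerate}[1)]
\item $f$ has a saddle representation on $U$.
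\item For all $a\prec b\prec c\prec d$, the weights of the chains that begin with $a,b$ and end with $c,d$ are bounded.
\item There is a comparison function $\rho$ for $f$ such that
\begin{equation}\label{THREE}
\Theta(x,y,z)\rho(z,y)\le\rho(y,x)\quad\mbox{whenever }x\prec y\prec z.
\end{equation}
\end{enumerate}
If $\rho$ in 3) is bounded, then the representation can be chosen to be bounded.

\head{Proof} With $\theta$ as in the definition of the odds, (\ref{THREE}) reads
\begin{equation}\label{THREE2}
(1-\theta)\rho(x,y)+\theta\rho(z,y)\le0.
\end{equation}
A saddle representation satisfies this by concavity, so 1) implies 3). Multiplying (\ref{THREE}) along a chain bounds its weight by $\rho(b,a)/\rho(d,c)$, so 3) implies 2).

Assume 2). Call a pair $e=(x,y)$ with $x\prec y$ a step. Let $W(e,e')$ be the supremum of the weights of the chains that begin with $e$ and end with $e'$, and let it be $0$ if there are none. It is finite, by 2) or because the only such chain has three points. Concatenation of chains gives
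\begin{equation}\label{CONC}
W(e,e')W(e',e'')\le W(e,e'').
\end{equation}
Since $f$ has no maximum or minimum, we can choose steps $e_j=(a^j,b^j)$ and $e_j'=(c^j,d^j)$ with $b^j\prec c^j$, $f(b^j)\to\inf f$, and $f(c^j)\to\sup f$. Put
\[M_j=\max_{i\le j}W(e_j,e_i')>0,\qquad S(e)=\sup_j\frac{W(e_j,e)}{M_j}.\]
Let $e=(x,y)$ be a step. We have $b^j\prec x$ for large $j$, so $S(e)>0$. Choose $i$ with $y\prec c^i$. Then $W(e,e_i')>0$, and (\ref{CONC}) gives $W(e_j,e)/M_j\le1/W(e,e_i')$ for all $j\ge i$. Thus $S(e)<\infty$. For $x\prec y\prec z$, (\ref{CONC}) also gives $S(x,y)\Theta(x,y,z)\le S(y,z)$. Therefore, the comparison function defined by $\rho(y,x)=1/S(x,y)$ for $x\prec y$ satisfies 3).

It remains to derive 1) from 3). Define
\[\bar\rho(x,y)=\sup\sum_it_i\rho(x^i,y),\]
where the supremum is over all finite convex combinations $x=\sum_it_ix^i$ of points of $U$ with $t_i>0$. Then $\bar\rho(\cdot,y)$ is the least concave majorant of $\rho(\cdot,y)$, with the value $+\infty$ allowed for the moment.

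We claim that $\bar\rho(x,y)>0$ implies $y\prec x$. Take a combination whose sum is positive, so that $y\prec x^j$ for some $j$. Suppose that $x^i\prec y$ for some $i$. Let $m=(1-\theta)x^i+\theta x^j\sim y$ and $\tau=\min\{t_i/(1-\theta),t_j/\theta\}$. Move the mass $\tau(1-\theta)$ from $x^i$ to $m$, and the mass $\tau\theta$ from $x^j$ to $m$. The barycenter remains $x$, the sum does not decrease by (\ref{THREE2}), and the number of points that are not indifferent to $y$ falls. After finitely many such moves, every point has value at least $f(y)$, and one has a larger value. Semi-strict quasi-concavity now proves the claim.

In particular, $\bar\rho(x,y)=0$ if $x\sim y$. If $x\prec y\prec z$, concavity then yields
\[(1-\theta)\bar\rho(x,y)+\theta\bar\rho(z,y)\le0.\]
Because $\bar\rho\ge\rho$ and $\rho(z,y)>0$, it follows that $\bar\rho(x,y)<0$ and $0<\bar\rho(z,y)<\infty$. Every $y$ has points below it and above it. Hence, $\bar\rho(x,y)$ is always finite and has the sign of $f(x)-f(y)$.

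Next, put $\sigma(x,y)=\sup\sum_it_i(-\bar\rho(y,x^i))$, where the supremum is over the same combinations. This function is concave in $x$. It is convex in $y$, being a supremum of convex functions. Since $-\bar\rho(y,x^i)\le\rho(x^i,y)$, we have $-\bar\rho(y,x)\le\sigma(x,y)\le\bar\rho(x,y)$. Therefore, $r(x,y)=\frac12(\sigma(x,y)-\sigma(y,x))$ is skew-symmetric, is concave in $x$, and satisfies
\begin{equation}\label{SAND}
-\bar\rho(y,x)\le r(x,y)\le\bar\rho(x,y).
\end{equation}
Both bounds have the sign of $f(x)-f(y)$, so $r$ is a saddle representation. Moreover, $|r|\le\sup|\rho|$. \fin

For functions with a Lipschitz derivative, the criterion holds automatically on compact sets.

\head{Theorem 2} Let $U$ be an open convex subset of a Banach space, and let $f:U\to\mathbb{R}$ be non-degenerate with a locally Lipschitz derivative. The following statements are equivalent.
\begin{enumerate}[1)]
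\item $f$ is quasi-concave.
\item Every compact convex set $C\subset U$ has an open convex neighborhood on which $f$ has a Lipschitz saddle representation.
\end{enumerate}

\head{Proof} Applying 2) to segments gives 1). Assume 1), fix $C$, and put
\[w(x)=\frac{1}{\|Df(x)\|}.\]
By compactness, there are $\varepsilon,c,L>0$ such that $C_{3\varepsilon}\subset U$ and, on $C_{3\varepsilon}$, $c\le w\le1/c$ and $Df$ is $L$-Lipschitz. Let $V=C_{2\varepsilon}$. We need the following estimate.

\head{Lemma 1} There is a $K_0>0$ such that, for all $a,x\in V$ and $\delta=f(x)-f(a)$,
\begin{equation}\label{KEY}
\delta w(x)e^{-K_0\delta}\le w(a)Df(a)(x-a).
\end{equation}

\head{Proof of Lemma 1} Let $\pi(z)=w(a)Df(a)(z-a)$. The linear part of $\pi$ has norm one, and $\pi\ge0$ on $\{f\ge f(a)\}$ by (\ref{P}). This settles the case $\delta=0$. Put $B=3L/c^2$ and $\delta_0=\min\{1/B,c\varepsilon/2\}$, and take $K_0\ge\max\{B,1/(c\varepsilon)\}$.

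If $\delta>0$, let $R=\delta w(x)e^{-K_0\delta}$, which is at most $\varepsilon$. On the ball with center $x$ and radius $R$,
\[f\ge f(x)-\frac{R}{w(x)}-\frac{LR^2}{2}\ge f(x)-\delta e^{-K_0\delta}(1+B\delta)\ge f(a).\]
Hence, $\pi\ge0$ on this ball, and so $\pi(x)\ge R$.

If $-\delta_0\le\delta<0$, let $R=|\delta|w(x)(1+B|\delta|)$, so that $R\le2|\delta|/c\le\varepsilon$. The supremum of $f$ on the ball with center $x$ and radius $R$ is at least
\[f(x)+\frac{R}{w(x)}-\frac{LR^2}{2}\ge f(a)+B\delta^2-\frac{2L\delta^2}{c^2}>f(a).\]
Hence, $\pi\ge0$ somewhere on this ball, and $\pi(x)\ge-R\ge\delta w(x)e^{-K_0\delta}$.

If $\delta<-\delta_0$, the left side of (\ref{KEY}) is at most $-c\delta_0e^{K_0\delta_0}$, while the right side is at least $-\mathrm{diam}\,V$. It suffices to enlarge $K_0$. \fin

Consider the bounded comparison function
\[\rho(x,y)=(f(x)-f(y))\,w(x)w(y)\,e^{-K_0(f(x)+f(y))}\]
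on $V$. Let $x\prec y\prec z$ and $a=(1-\theta)x+\theta z\sim y$. Multiplying (\ref{KEY}) by $w(y)e^{-2K_0f(y)}$, we see that $\rho(\cdot,y)$ lies below an affine function that vanishes at $a$. This gives (\ref{THREE2}). By Theorem 1, $f$ has a bounded saddle representation on $V$, and it is Lipschitz on $C_\varepsilon\times C_\varepsilon$. \fin

The envelopes used above need not be differentiable, and mollifying them would move their zero sets. Nevertheless, a smooth function has a smooth representation.

\head{Theorem 3} Let $U\subset\mathbb{R}^n$ be open and convex, and let $f:U\to\mathbb{R}$ be $C^\infty$, non-degenerate, and quasi-concave. For every compact convex $C\subset U$, there are an $\varepsilon>0$ and a positive symmetric $C^\infty$ function $k$ on $C_\varepsilon\times C_\varepsilon$ such that
\[k(x,y)\,(f(x)-f(y))\]
is concave in $x$ and convex in $y$.

\head{Proof} We keep $w,c,\varepsilon,V,K_0$ from the previous proof. By continuity, (\ref{KEY}) holds on the compact set $\bar V$. At a point $x$, write $p=\nabla f(x)$, let $H$ be the Hessian matrix of $f$, and let $P=P(x)$ be the orthogonal projection onto $p^\perp$. For $v\in p^\perp$, put $A=A(x,v)=-\langle v,Hv\rangle$. Quasi-concavity gives $A\ge0$ (Otani, 1983).

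\head{Step 1} We show that, uniformly for $x\in\bar V$ and $v\in p^\perp$,
\begin{equation}\label{GL}
D^2w(x)(v,v)=O(\|v\|\sqrt A).
\end{equation}
Let $\|v\|=1$ and $\phi(\tau)=A(x+\tau p,P(x+\tau p)v)$. On a fixed interval $|\tau|\le\tau_0$, $\phi$ is nonnegative, and $\phi$ and $\phi''$ are uniformly bounded. Taylor's formula gives $|\phi'(0)|\le A/\tau+O(\tau)$ for $0<\tau\le\tau_0$, and therefore $\phi'(0)=O(\sqrt A)$. The derivative of $P(x+\tau p)v$ at $\tau=0$ is $-w^2\langle p,Hv\rangle p$, so
\[\phi'(0)=2w^2\langle p,Hv\rangle^2-D^3f(p,v,v).\]
On the other hand, $Dw(h)=-w^3\langle p,Hh\rangle$ for every $h$, and thus
\begin{align*}
D^2w(v,v)&=3w^5\langle p,Hv\rangle^2-w^3\big(D^3f(p,v,v)+\|Hv\|^2\big)\\
&=w^3\big(\phi'(0)-\|PHv\|^2\big).
\end{align*}
Because $PHP$ is negative semi-definite, $\|PHv\|^2=O(A)$. Since $A$ is bounded, (\ref{GL}) follows.

\head{Step 2} We construct a comparison function that is concave in $x$ near the set of indifferent pairs. Let $\psi(x)=\|x\|^2/w(x)$ and $\delta=f(x)-f(y)$. For positive constants $M,K$ to be chosen, define
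\[k_0(x,y)=w(x)w(y)\exp\{-K(f(x)+f(y))-M\delta(\psi(x)-\psi(y))\},\]
and $\rho=k_0\delta$. The function $k_0$ is positive, symmetric, and smooth. Fix $y\in\bar V$, and put $K'=K-M\psi(y)$. Then $\rho(x,y)=w(y)e^{-2Kf(y)}G(x)$, where
\[G=\delta w\,e^{-\delta(K'+M\psi)}=\delta w-K'\delta^2w-M\delta^2\|x\|^2+\delta^3E,\]
and $E$ is a smooth function of $(x,y)$ that depends on $K$ and $M$.

For $x\in\bar V$ and $h\in\mathbb{R}^n$, write $s=\langle p,h\rangle$ and $v=Ph$, so that $h=v+sw^2p$. Put
\[Z=|\delta|\,\|v\|,\qquad Q=A+s^2+Z^2.\]
By the formula for $Dw$ and by (\ref{GL}),
\begin{align*}
\langle h,Hh\rangle&=O(A+|s|\|v\|+s^2),\\
w\langle h,Hh\rangle+2sDw(h)&=-wA+O(s^2),\\
D^2w(h,h)&=O(\|v\|\sqrt A+|s|\|v\|+s^2).
\end{align*}
In the second line, the two terms $\pm2sw^3\langle p,Hv\rangle$ have cancelled. The product rule now gives
\begin{align*}
D^2(\delta w)(h,h)&=-wA+O(s^2+Z\sqrt A+Z|s|),\\
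D^2(\delta^2w)(h,h)&=2ws^2+O(|\delta|Q),\\
D^2(\delta^2\|x\|^2)(h,h)&=2s^2\|x\|^2+2\delta^2\|h\|^2+O(Z|s|+|\delta|Q),\\
D^2(\delta^3E)(h,h)&=O(|\delta|Q).
\end{align*}
The implied constants are uniform in $x,y\in\bar V$, and only the last one depends on $K$ and $M$. Hence, if $K'>0$, then
\begin{align*}
D^2G(h,h)\le&-cA-(2cK'-B)s^2-2MZ^2\\
&+BZ\sqrt A+B(1+M)Z|s|+B'|\delta|Q,
\end{align*}
where $B$ is independent of $K$ and $M$, while $B'$ may depend on them. We have
\[BZ\sqrt A\le\frac c2A+\frac{B^2}{2c}Z^2,\qquad B(1+M)Z|s|\le MZ^2+\frac{B^2(1+M)^2}{4M}s^2.\]
Choose $M=1+B^2/(2c)$. Then choose $K$ so large that, for all $y\in\bar V$, $K'>K_0$ and
\[D^2G(h,h)\le-\frac c2A-s^2-Z^2+B'|\delta|Q.\]
It follows that, for some $\eta>0$, the Hessian of $\rho$ in $x$ is negative semi-definite where $|\delta|\le\eta$, and negative definite where $0<|\delta|\le\eta$.

\head{Step 3} We show that there is an $\eta'\in\,]0,\eta]$ such that, for all $x,y,z\in\bar V$ with $|f(x)-f(y)|\le\eta'$,
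\begin{equation}\label{TAN}
\rho(z,y)\le\rho(x,y)+D_x\rho(x,y)(z-x).
\end{equation}
First, let $x\sim y$ and $d=f(z)-f(y)$. Since $K'+M\psi>K_0$, Lemma 1 gives
\begin{equation}\label{STRICT}
G(z)\le d\,w(z)e^{-K_0d}\le w(x)Df(x)(z-x)=DG(x)(z-x),
\end{equation}
and the first inequality is strict unless $d=0$. Thus, (\ref{TAN}) holds in this case.

If no $\eta'$ exists, then (\ref{TAN}) fails along a sequence $(x^j,y^j,z^j)$ that converges to some $(x,y,z)$ with $x\sim y$. At the limit, equality must hold throughout (\ref{STRICT}). Therefore, $z\sim y$ and $Df(x)(z-x)=0$. By (\ref{P}) and quasi-concavity, $f$ is constant on the segment $[x,z]$. For large $j$, we then have $|f-f(y^j)|\le\eta$ on $[x^j,z^j]$. By Step 2, $\rho(\cdot,y^j)$ is concave on this segment, which contradicts the failure of (\ref{TAN}).

\head{Step 4} The case $x\sim y$ of (\ref{TAN}) implies (\ref{THREE2}). Let $r$ be the saddle representation on $V$ constructed from $\rho$ in Theorem 1. It is bounded, and hence continuous. By (\ref{TAN}), $\bar\rho=\rho$ where $|\delta|\le\eta'$. By (\ref{SAND}), $r=\rho$ there as well.

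Let $\zeta_\tau\ge0$ be a standard mollifier on $\mathbb{R}^n$, and let $r_\tau$ be the convolution of $r$ with $\zeta_\tau(x)\zeta_\tau(y)$. We work on the closure of $C_\varepsilon\times C_\varepsilon$. For small $\tau$, $r_\tau$ is smooth, skew-symmetric, and concave in $x$. As $\tau\downarrow0$, it converges to $r$ uniformly, and in $C^2$ on the part where $|\delta|\le2\eta'/3$. Take an even smooth function $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-\eta'/3,\eta'/3]$ and vanishes outside $[-2\eta'/3,2\eta'/3]$. Put
\[\tilde r=\chi(\delta)\rho+(1-\chi(\delta))r_\tau.\]
On the compact part where $\eta'/3\le|\delta|\le2\eta'/3$, the Hessian of $\rho$ in $x$ is negative definite, and so is that of $\tilde r$ for small $\tau$. Elsewhere, $\tilde r$ coincides locally with $\rho$ or with $r_\tau$. Thus, $\tilde r$ is skew-symmetric and concave in $x$. Since $|r|$ is bounded away from zero where $|\delta|\ge\eta'/3$, $\tilde r$ has the sign of $\delta$ for small $\tau$. The function $k=\tilde r/\delta$ equals $k_0$ where $0<|\delta|<\eta'/3$, so it extends smoothly and has all the required properties. \fin

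We turn to $C^1_*$ functions, whose derivatives need not be Lipschitz.

\head{Theorem 4} Let $U\subset\mathbb{R}^n$ be open and convex, and let $f:U\to\mathbb{R}$ be a non-degenerate $C^1_*$ function. Assume that, in (\ref{VEC}), $g$ satisfies the curvature condition and $\lambda$ satisfies Zygmund's condition. Then every compact convex set $C\subset U$ has an open convex neighborhood on which $f$ has a Lipschitz saddle representation.

\head{Proof} Choose $\varepsilon$ so that the closure of $C_{3\varepsilon}$ lies in $U$, let $L$ be a Zygmund constant on this closure, and put $V=C_{2\varepsilon}$. Write $\bar\lambda(x,y)$ for the mean of $\lambda$ on $[x,y]$. We first show that, for some $B>0$ and all $x,y\in V$,
\begin{equation}\label{MEAN}
\left|\log\frac{\bar\lambda(x,y)}{\sqrt{\lambda(x)\lambda(y)}}\right|\le B\|x-y\|.
\end{equation}
On a segment of length $h$ in $C_{3\varepsilon}$, the piecewise affine interpolants of $\lambda$ with $2^{j-1}$ and $2^j$ equal pieces differ by at most $Lh2^{-j-1}$. Summing over $j\ge1$, we find that $\lambda$ differs from its chord by at most $Lh/2$. With $h=\|x-y\|$, this gives $\bar\lambda(x,y)=\frac12(\lambda(x)+\lambda(y))+O(h)$. For small $h$, the same estimate on the prolongation of $[x,y]$ to length $\sqrt h$ gives $|\lambda(x)-\lambda(y)|=O(\sqrt h)$, and this bound is trivial for the remaining $h$. As $\lambda$ is bounded away from zero on $V$, the arithmetic and geometric means of $\lambda(x)$ and $\lambda(y)$ differ by $O(h)$, and (\ref{MEAN}) follows.

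Multiplying $\lambda$ by the exponential of a Lipschitz function preserves (\ref{MEAN}), with a new $B$. By (\ref{NORM}), we may therefore assume that $\langle v,Dg\,v\rangle\le-c\|v\|^2$ on $V$ for some $c>0$. Let $0<\lambda_-\le\lambda\le\lambda_+$ on $V$, and define the bounded comparison function
\[\rho(x,y)=\frac{f(x)-f(y)}{\sqrt{\lambda(x)\lambda(y)}}\,e^{-K(f(x)+f(y))},\]
where $K>0$ will be chosen below. By Theorem 1, it suffices to verify (\ref{THREE}).

Let $x\prec y\prec z$ and $m=(1-\theta)x+\theta z\sim y$. Put $h=\|z-x\|$, $v=(z-x)/h$, and $\gamma(s)=\langle v,g(x+sv)\rangle$. Let $\gamma_1$ and $\gamma_2$ be the means of $\gamma$ on $[0,\theta h]$ and $[\theta h,h]$, weighted by $\lambda(x+sv)$. Then
\[f(m)-f(x)=\theta h\bar\lambda(x,m)\gamma_1,\qquad f(z)-f(m)=(1-\theta)h\bar\lambda(m,z)\gamma_2,\]
so both means are positive. By (\ref{MEAN}), $\bar\lambda(m,z)/\bar\lambda(x,m)\le e^{Bh}\sqrt{\lambda(z)/\lambda(x)}$. Hence, (\ref{THREE}) follows from
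\begin{equation}\label{GOAL}
e^{Bh}\gamma_2\le e^{K(f(z)-f(x))}\gamma_1.
\end{equation}
Put $c'=c\lambda_-/(2\lambda_+)$. Because $\gamma'\le-c$, we have $\gamma_1\ge\gamma(\theta h)+c'\theta h$ and $\gamma_2\le\gamma(\theta h)-c'(1-\theta)h$. Thus, $\gamma_1\ge\gamma_2+c'h$, and (\ref{GOAL}) holds if $(e^{Bh}-1)\gamma_2\le c'h$. Otherwise,
\[\gamma_1>\gamma_2>\beta:=\inf_{0<s\le\mathrm{diam}\,V}\frac{c's}{e^{Bs}-1}>0.\]
In this case $f(z)-f(x)\ge\beta\lambda_-h$, and (\ref{GOAL}) holds for $K=B/(\beta\lambda_-)$. \fin

The last theorem shows that the bound $L\|h\|$ in Zygmund's condition cannot be replaced by any concave modulus of larger order.

\head{Theorem 5} Let $\omega:[0,\infty[\,\to[0,\infty[$ be continuous, increasing, and concave, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. On $U=\,]-1,1[^2$, there are a non-degenerate $C^1_*$ function $f$ and a pair $(\lambda,g)$ satisfying (\ref{VEC}) with the following properties.
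\begin{enumerate}[1)]
\item $\langle v,Dg(x)v\rangle<0$ for all $x\in U$ and all $v\neq0$.
\item $|\lambda(x)-\lambda(y)|\le B\omega(\|x-y\|)$ for some constant $B$.
\item On no nonempty open convex subset of $U$ does $f$ have a saddle representation. In particular, $f$ is not concavifiable on any such set.
\end{enumerate}

\head{Proof} We describe a family that will also serve in Section 3. Let $\kappa\in\{0,1\}$, let $\ell:\mathbb{R}\to[-\frac12,\frac12]$ be continuous, and put $\Lambda(t)=\int_0^t\ell(s)ds$. For $|x_1|<2$, let $f(x)$ be the unique solution $t$ of
\begin{equation}\label{FAM}
x_2=\kappa x_1^2+t+x_1\Lambda(t).
\end{equation}
Then $f$ is quasi-concave and $C^1$, and (\ref{VEC}) holds with
\[g(x)=(-2\kappa x_1-\Lambda(f(x)),\,1),\qquad\lambda(x)=\frac1{1+x_1\ell(f(x))}.\]
The field $g$ is $C^1$. If $\langle v,g\rangle=0$, then $\langle v,Dg\,v\rangle=-2\kappa v_1^2$. Thus, the curvature condition holds when $\kappa=1$.

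Consider a chain in which $x^i$ has first coordinate $p_i$ and $f(x^i)=t_i$. Let $\ell_i$ be the mean of $\ell$ on $[t_{i-1},t_i]$. The function $x_2-\kappa x_1^2-t_i-x_1\Lambda(t_i)$ vanishes exactly where $f=t_i$, and its values at $x^{i-1}$ and $x^{i+1}$ are
\[-(t_i-t_{i-1})(1+p_{i-1}\ell_i)\quad\mbox{and}\quad(t_{i+1}-t_i)(1+p_{i+1}\ell_{i+1}).\]
It is affine on $[x^{i-1},x^{i+1}]$ if $\kappa=0$ or $p_{i-1}=p_{i+1}$. When this is so for every $i$, the weight of the chain is
\begin{equation}\label{WT}
\frac{(t_1-t_0)(1+p_0\ell_1)}{(t_{N+1}-t_N)(1+p_{N+1}\ell_{N+1})}\prod_{i=2}^N\frac{1+p_{i-1}\ell_i}{1+p_i\ell_i}.
\end{equation}
The first factor depends only on the first two and the last two points.

Now take $\kappa=1$ and
\[\ell(t)=\sum_{j=1}^\infty\frac{j!}{n_j}\sin(\pi n_jt).\]
Here, the positive integers $n_j$ are chosen so that $n_{j+1}$ is an even multiple of $n_j$ and $j!/n_j\le2^{-j-1}\min\{1,\omega(1/n_j)\}$. This is possible because $n\omega(1/n)\to\infty$. We have $|\ell|\le\frac12$ and, for $h>0$,
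\[|\ell(t+h)-\ell(t)|\le\pi\sum_j2^{-j-1}\omega(1/n_j)\min\{1,n_jh\}\le\frac\pi2\,\omega(h).\]
Since $f$ is Lipschitz on $U$, 2) follows. Replacing $(\lambda,g)$ as in (\ref{NORM}) preserves 2) and gives 1).

To prove 3), fix a nonempty open convex subset of $U$. There are numbers $p<q$ and an open interval of levels such that this subset contains all points at those levels with first coordinate $p$ or $q$. Fix the first two and the last two levels of a chain in that interval, and let $J=[t_1,t_N]$. Take $p_i=p$ for even $i$ and $p_i=q$ for odd $i$. The logarithm of the product over $i$ in (\ref{WT}) is then
\begin{equation}\label{ALT}
\sum_{i=2}^N(-1)^i\Phi(\ell_i),\qquad\mbox{where }\Phi(s)=\log\frac{1+qs}{1+ps}.
\end{equation}
On $[-\frac12,\frac12]$, the function $\Phi$ is bounded and $\Phi'\ge\frac49(q-p)$.

For large $j$, we partition $J$ as follows. Bisect every period $[2m/n_j,(2m+2)/n_j]$, $m\in\mathbb{Z}$, that lies in the interior of $J$. Cut the remaining piece on the left into two intervals, and keep the remaining piece on the right as one. Then $N$ is even, so the first two and the last two points of the chain do not depend on $j$. The first half of each period has an even index $i$.

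On the two halves of a period, the $j$-th term of $\ell$ has means $\pm2\,j!/(\pi n_j)$, and all later terms have mean zero. The sum of the earlier terms is Lipschitz with constant $2\pi(j-1)!$. Hence, for large $j$,
\[\ell_i-\ell_{i+1}\ge\frac1{n_j}\left(\frac4\pi\,j!-2\pi(j-1)!\right)\ge\frac{j!}{n_j}.\]
There are at least $|J|n_j/2-2$ periods, and the three other intervals contribute a bounded amount. Therefore, (\ref{ALT}) tends to infinity with $j$, and Theorem 1 gives 3). \fin

\section{Remarks}
A saddle representation retains two economic uses of concave utility. The first concerns risk. A comparison function $\rho$ extends to finitely supported lotteries $\mu,\nu$ by $\sum_{x,y}\mu(x)\nu(y)\rho(x,y)$, which is a skew-symmetric bilinear utility in the sense of Fishburn (1982). Call this extension risk averse if, whenever a lottery is strictly preferred to a sure outcome, so is its mean. A saddle representation has this property by Jensen's inequality. Conversely, the property implies (\ref{THREE2}). Thus, Theorem 1 determines exactly which admissible functions have a risk averse extension of this kind. By Theorem 2, every non-degenerate $C^2$ quasi-concave function has one on each compact convex set.

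The second use concerns welfare weights. For convex preferences, no choice of utility functions need make the utility possibility set convex (Kannai and Mantel, 1978). Suppose, however, that $f_1,\dots,f_m$ have continuous saddle representations $r_1,\dots,r_m$ on a compact convex set $C$. For $\alpha$ in the unit simplex, let
\[E(\alpha)=\Big\{x\in C\ \Big|\ \sum_i\alpha_ir_i(x,y)\ge0\mbox{ for all }y\in C\Big\}.\]
This set is convex, it is nonempty by the minimax theorem, and its points are weakly Pareto optimal. Conversely, if $x$ is weakly Pareto optimal, then the concave functions $r_i(\cdot,x)$ are nowhere simultaneously positive, and the separation theorem gives $x\in E(\alpha)$ for some $\alpha$. Hence, weighted sums of one fixed family of representations produce all weak Pareto optima.

We next examine the assumptions. In Theorem 2, differentiability cannot be replaced by piecewise smoothness. The function $f(x)=\min\{x_1,x_2/x_3\}$ is admissible on the open positive orthant of $\mathbb{R}^3$. For $x^i=(t_i,t_ic_i,c_i)$ with increasing $t_i$,
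\[\Theta(x^{i-1},x^i,x^{i+1})=\frac{t_i-t_{i-1}}{t_{i+1}-t_i}\max\Big\{1,\frac{c_{i-1}}{c_{i+1}}\Big\}.\]
The first factors telescope. With $(c_i)=(1,1,2,2,1,1,\dots,2,2,1,1)$, the weights are unbounded, so $f$ has no saddle representation.

The restriction to compact sets in Theorems 2 and 3 cannot be removed. Define $f$ on $]-1,1[\,\times\mathbb{R}$ by (\ref{FAM}) with $\kappa=0$ and $\ell(t)=\cos t$. Since $1+x_1\ell>0$, this function is analytic, non-degenerate, and quasi-concave, and (\ref{WT}) remains valid. Let $p_i$ switch from $0$ to $q>0$ across a short interval of levels around $\pi$, and back across a short interval around $2\pi$. The product in (\ref{WT}) is close to $(1+q)/(1-q)$, which is unbounded as $q\uparrow1$. Hence, there is no representation on the whole domain.

To examine Theorem 4, use (\ref{FAM}) on $]-1,1[^2$ with $\ell(t)=\sum_{j\ge2}2^{-j}\cos(2^jt)$. This function is nowhere differentiable (Hardy, 1916), so it has unbounded variation on every interval. It satisfies Zygmund's condition and is H\"older continuous of every order below one (Zygmund, 1945). Using the order $2/3$ for both $\ell$ and $Df$, we get
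\[\ell(f(x\pm h))=\ell(f(x)\pm Df(x)h)+O(\|h\|^{10/9}).\]
Thus, $\ell\circ f$ satisfies Zygmund's condition, and by Taylor's formula so does $\lambda$.

If $\kappa=1$, then Theorem 4 applies, but $f$ is not concavifiable on any open convex set. Indeed, if $\varphi\circ f$ were concave, its right derivatives along two vertical segments, $\varphi'_+(t)/(1+p\ell(t))$ and $\varphi'_+(t)/(1+q\ell(t))$, would be positive and nonincreasing. Then $\Phi\circ\ell$, and hence $\ell$, would have bounded variation on some interval.

If $\kappa=0$, then $f$ has no saddle representation on any open convex set. In this case, (\ref{WT}) allows $p_i$ to switch from $p$ to $q$ near levels $s_j$ and back near levels $s_j'$, for arbitrary $s_1<s_1'<s_2<s_2'<\cdots$ in the interior of $J$. Bounded weights would bound all the sums $\sum_j[\Phi(\ell(s_j'))-\Phi(\ell(s_j))]$, and so $\ell$ would have bounded variation on $J$. Therefore, one may give up curvature, as in Theorem 2, or weaken the Lipschitz condition to Zygmund's, as in Theorem 4, but in general not both.

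The existence of a saddle representation is a stronger property than the existence of a monotone field of normals. Supergradients of $r(\cdot,x)$ at $x$ form such a field. In the other direction, the field $-g$ in Theorem 5 is strictly monotone, so the theory of Krauss (1985) associates skew-symmetric concave-convex functions with it. None of them reproduces the order of $f$.

Several of our tools have known antecedents. The supremum over chains in Theorem 1 follows Rockafellar (1966), and the passage from envelopes to a skew-symmetric function is in the spirit of Krauss (1985). The product form of $\rho$ in Theorems 2 and 4 is that of Chew's (1983) weighted utility. Step 1 of Theorem 3 uses the inequality of Glaeser (1963). Step 2 is related to Herbig and McNeal (2012), who obtain a convex defining function for a single convex domain by normalizing the gradient and adding quadratic corrections. Here, all level sets must be corrected together and skew-symmetrically. Finally, (\ref{ALT}) measures how the indifference map between two segments distorts cross-ratios. The link between such distortion and Zygmund's condition is familiar in one-dimensional dynamics; see Hu and Sullivan (1997).

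Two questions remain open. We do not know whether $k$ in Theorem 3 can be chosen real analytic when $f$ is. We also do not know the least smoothness of $f$ that guarantees a $C^2$ saddle representation without the curvature condition.

\section*{Reference}
\begin{description}
\item{[1]} Chew, S. H. (1983) ``A Generalization of the Quasilinear Mean with Applications to the Measurement of Income Inequality and Decision Theory Resolving the Allais Paradox.'' Econometrica 51, pp.1065-1092.
\item{[2]} Debreu, G. (1952) ``Definite and Semi-Definite Quadratic Forms.'' Econometrica 20, pp.295-300.
\item{[3]} Debreu, G. (1976) ``Smooth Preferences, A Corrigendum.'' Econometrica 44, pp.831-832.
\item{[4]} de Finetti, B. (1949) ``Sulle Stratificazioni Convesse.'' Annali di Matematica Pura ed Applicata 30, pp.173-183.
\item{[5]} Fenchel, W. (1953) Convex Cones, Sets, and Functions. Lecture notes, Princeton University.
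\item{[6]} Fishburn, P. C. (1982) ``Nontransitive Measurable Utility.'' Journal of Mathematical Psychology 26, pp.31-67.
\item{[7]} Glaeser, G. (1963) ``Racine Carr\'ee d'une Fonction Diff\'erentiable.'' Annales de l'Institut Fourier 13, pp.203-210.
\item{[8]} Hardy, G. H. (1916) ``Weierstrass's Non-Differentiable Function.'' Transactions of the American Mathematical Society 17, pp.301-325.
\item{[9]} Herbig, A.-K. and McNeal, J. D. (2012) ``Convex Defining Functions for Convex Domains.'' Journal of Geometric Analysis 22, pp.433-454.
\item{[10]} Hosoya, Y. (2022) ``Differential Characterization of Quasi-Concave Functions without Twice Differentiability.'' arXiv preprint.
\item{[11]} Hu, J. and Sullivan, D. P. (1997) ``Topological Conjugacy of Circle Diffeomorphisms.'' Ergodic Theory and Dynamical Systems 17, pp.173-186.
\item{[12]} John, R. (2001) ``The Concave Nontransitive Consumer.'' Journal of Global Optimization 20, pp.297-308.
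\item{[13]} Kannai, Y. (1977) ``Concavifiability and Constructions of Concave Utility Functions.'' Journal of Mathematical Economics 4, pp.1-56.
\item{[14]} Kannai, Y. and Mantel, R. (1978) ``Non-Convexifiable Pareto Sets.'' Econometrica 46, pp.571-575.
\item{[15]} Krauss, E. (1985) ``A Representation of Maximal Monotone Operators by Saddle Functions.'' Revue Roumaine de Math\'ematiques Pures et Appliqu\'ees 30, pp.823-837.
\item{[16]} Krylov, N. V. (2017) ``A Note on Quasi-Convex Functions.'' arXiv:1711.07105.
\item{[17]} Mas-Colell, A. (1985) The Theory of General Economic Equilibrium: A Differentiable Approach. Cambridge University Press, Cambridge.
\item{[18]} Otani, K. (1983) ``A Characterization of Quasi-Concave Functions.'' Journal of Economic Theory 31, pp.194-196.
\item{[19]} Rockafellar, R. T. (1966) ``Characterization of the Subdifferentials of Convex Functions.'' Pacific Journal of Mathematics 17, pp.497-510.
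\item{[20]} Shafer, W. J. (1974) ``The Nontransitive Consumer.'' Econometrica 42, pp.913-919.
\item{[21]} Zygmund, A. (1945) ``Smooth Functions.'' Duke Mathematical Journal 12, pp.47-76.
\end{description}

\end{document}
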